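# OPTIMAL ACCURACY OF SOLVING CONVEX MULTISTAGE MINIMIZATION PROBLEMS FROM FINITELY MANY INEXACT VALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strongly consistent multistage minimization problems with convex Lipschitz data whose values are known with error $\delta$. Suppose that the error is uniform and that a solution lies in a known convex compact subset of a Banach space with shattering numbers of order $n^{-\beta}$, $\beta>1$. We prove that the best accuracy attainable from polynomially many values is $\delta^{\beta/(\beta+1)}$, up to a logarithmic factor. For a quadratic stabilizer in Hilbert space we find the exact order of accuracy for every sufficiently large number of values. This is done for the criteria and, under one more consistency condition, for the normal solution.

**Key words and phrases:** multistage minimization problem, regularization, inexact data, information complexity, shattering numbers.

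Let $f_1,\dots,f_p,g_1,\dots,g_s$ be real functions on a Banach space $\mathcal B$. The multistage minimization problem starts from the set

$$X_{0*}=\{x\in\mathcal B:\ g_j(x)\le0,\ j\le s_0;\ \ g_j(x)=0,\ j>s_0\}\tag{1}$$

and asks, for $i=1,\dots,p$ in turn, for

$$f_{i*}=\inf_{X_{i-1*}}f_i(x),\qquad X_{i*}=\{x\in X_{i-1*}:f_i(x)=f_{i*}\}.\tag{2}$$

Write $a_+=\max\{a,0\}$, and put $g_j^+=(g_j)_+$ for $j\le s_0$ and $g_j^+=|g_j|$ for $j>s_0$. We measure the error of a point by

$$D(x)=\sum_{i=1}^p|f_i(x)-f_{i*}|+\sum_{j=1}^s g_j^+(x).$$

The problem is *strongly consistent* with constant $M\ge1$ if

$$f_{i*}\le f_i(x)+M\sum_{j=1}^s g_j^+(x)+M\sum_{j<i}(f_j(x)-f_{j*})_+,\qquad x\in\mathcal B,\quad i=1,\dots,p.\tag{3}$$

Only approximations $f_{i\delta}$, $g_{j\delta}$ of the data are available. These are arbitrary Borel functions whose largest error $\Delta(\delta,x)$ at the point $x$ satisfies either

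$$\Delta(\delta,x)\le\delta(1+\Omega(x)),\qquad x\in\mathcal B,\tag{4}$$

where $\Omega\ge0$ is a stabilizer, or the stronger condition

$$\Delta(\delta,x)\le\delta,\qquad x\in\mathcal B.\tag{5}$$

Under (3) and (4), the discrepancy method of Jaćimović and Vasiljev [1] gives $D(x)=O(\delta)$. For a quadratic stabilizer and one more condition of type (3), it gives the normal solution with error $O(\delta^{1/2})$. The method requires global solutions of $2p$ auxiliary problems. These are built from the approximations, so they need not be convex or continuous even when the exact data are. In this paper we determine how much of this accuracy remains when the work is counted.

For one function on a Euclidean ball in $\mathbb R^n$ the corresponding question is well understood [3–6]. With polynomially many values, the best error has order $\min\{1,n\delta,n^{1/4}\delta^{1/2}\}$, up to logarithms. These results do not settle the infinite-dimensional case. For example, with the stabilizer of $W_2^1(0,1)$ in $L_2(0,1)$, truncation followed by these estimates gives $\delta^{1/2}$. We shall see that the optimal exponent is $3/5$.

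Fix $p,s,M$ and a convex compact set $K$ in the unit ball of $\mathcal B$, such as a level set of a convex stabilizer. Let $\mathcal P(K)$ be the class of problems (1), (2) for which:

1) all $f_i,g_j$ are Lipschitz with constant 1, and all $f_i,g_j^+$ are convex;

2) $X_{p*}\cap K\ne\varnothing$;

3) condition (3) holds.

A *method with $N$ evaluations* successively chooses at most $N$ points of $\mathcal B$, receives the approximate data at them, and returns a point $\hat x$. Its rules are measurable and may be random. Let $e(\delta,N)$ be the infimum of those $\varepsilon$ for which some such method gives $D(\hat x)\le\varepsilon$ with probability at least $2/3$, for every problem in $\mathcal P(K)$ and all admissible approximations.

The answer will be expressed through the *shattering numbers*

$$\sigma_n=\max_{z_1,\dots,z_n\in K}\ \min_{|c_1|+\dots+|c_n|=1}\|c_1z_1+\dots+c_nz_n\|.\tag{6}$$

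They are inverse to the fat-shattering dimension of the dual ball on $K$. This dimension and its sequential version are known to bound the complexity of minimization with exact subgradients [7, 8].

Our method first replaces the problem by a single function, following the idea of [2]. Put $w_p=1$ and $w_i=1+M\sum_{j>i}(w_j+1)$ for $i=p-1,\dots,0$. Let $W=sw_0+w_1+\dots+w_p$ and

$$G(x)=W^{-1}\Big(w_0\sum_{j=1}^s g_j^+(x)+\sum_{i=1}^p w_if_i(x)\Big).\tag{7}$$

Let $G_\delta$ be the same expression formed from the approximations. We then choose a linear map $U:\mathbb R^n\to\mathcal B$ and apply the following procedure to $\varphi=G\circ U$, or to a slight modification of it.

Write $u=(u',u'')\in\mathbb R^k\times\mathbb R^d=\mathbb R^n$, with Euclidean norm $|u|$. Let $\varphi$ be convex and Lipschitz with constant $\Lambda$, and let $|\varphi_\delta-\varphi|\le\delta$. Given parameters $\alpha,t>0$ and $\ell\ge1$, put

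$$F=\varphi+\alpha|u|^2,\qquad F_\delta=\varphi_\delta+\alpha|u|^2,\qquad T=\delta/\ell,\qquad Q=n+\Lambda^2/(\alpha T).$$

For $y\in\mathbb R^d$ let $\tilde\pi_y$ be the probability measure with density proportional to

$$\exp\Big(-\frac{F_\delta(u)}T-\frac{|u''-y|^2}{2t^2}\Big).\tag{8}$$

Start from $y_0=0$ and perform $J=\lceil Q\rceil$ rounds. In round $j=0,\dots,J-1$, draw $J'=\lceil20J(n+2)e^{2\ell}\rceil$ independent points from $\tilde\pi_{y_j}$, and let $y_{j+1}$ be the average of their components $u''$. The result $\hat u$ is the point with the least $F_\delta$ among all points drawn, and $\hat x=U\hat u$. The points are drawn approximately, by a random walk specified in the proof below.

Thus $u'$ is treated by sampling at a low temperature, as in [3], and $u''$ by smoothed proximal steps, as in [9]. The errors caused by the two groups of variables will only add.

**THEOREM 1.** *Let $K$ be a convex compact subset of the unit ball of a Banach space, and let the errors satisfy* (5).

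1) *If $\sigma_n\le An^{-\beta}$ for all $n$, where $\beta>1$, then for all sufficiently small $\delta$ and all $N\ge\delta^{-C_1}$*

$$e(\delta,N)\le C\,\delta^{\beta/(\beta+1)}\ln(1/\delta).\tag{9}$$

*Here $C_1$ is an absolute constant, and $C$ depends only on $A,\beta,p,s,M$.*

2) *Without any assumption on $\sigma_n$, put $l=\lceil\log_2(4N+4)\rceil$. Then*

$$e(\delta,N)\ge\frac{\min\{\sigma_n,\ n\delta\}}{64\,l}\qquad\text{for all }n\ge64\,l.\tag{10}$$

3) *Suppose that $\beta_*=\liminf_{n\to\infty}\ln(1/\sigma_n)/\ln n$ lies in $(1,\infty)$. Then the supremum of the numbers $\kappa$ such that $e(\delta,N(\delta))=O(\delta^\kappa)$ for some $N(\delta)$ polynomially bounded in $1/\delta$ equals $\beta_*/(\beta_*+1)$.*

Nothing is assumed here about the geometry of the space or the symmetry of $K$. The lower estimate (10) holds also under (4), and its proof uses only one nonzero criterion. The upper estimate (9) uses values outside $K$ and is proved only under (5). We count evaluations of the data. The construction of $U$ uses no data, and its cost is not estimated.

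**PROOF.** Below, $C$ and $c$ denote positive constants, and $\xi$ is a standard Gaussian vector of the appropriate dimension.

a) *Reduction to one function.* Put $d_0=\sum_j g_j^+(x)$ and $d_i=f_i(x)-f_{i*}$. Condition (3) says that $(-d_j)_+\le M\sum_{0\le i<j}(d_i)_+$. Multiplying by $w_j+1$ and summing gives

$$\sum_{j\ge1}(w_j+1)(-d_j)_+\le\sum_{i\ge0}(w_i-1)(d_i)_+ .$$

If $G_*$ denotes the value of $G$ on $X_{p*}$, this is the inequality

$$D(x)\le W\,(G(x)-G_*),\qquad x\in\mathcal B.\tag{11}$$

In particular, $G_*=\min G$. The function $G$ is convex and Lipschitz with constant 1, and $|G_\delta(x)-G(x)|\le\Delta(\delta,x)$.

b) *Accuracy of the procedure.* Fix $z\in\mathbb R^n$ and a number $F_0\le\min F$. In b) and c) we show that, with probability at least $0.9$,

$$F(\hat u)-F_0\le2\big[\mathbb EF(z+t(0,\xi))-F_0\big]+2\delta+\frac{2k\delta}{\ell}+\frac{8\delta^2}{\alpha t^2\ell},\tag{12}$$

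and that at most $(Qe^\ell)^{C}$ evaluations are needed, with an absolute constant $C$.

For now, suppose that the points are drawn exactly. Let $\pi_y$ be defined by (8) with $F$ in place of $F_\delta$. Then $e^{-2\ell}\le d\tilde\pi_y/d\pi_y\le e^{2\ell}$. Let $b=b(y)$ and $\tilde b$ be the means of $u''$ under $\pi_y$ and $\tilde\pi_y$.

By Prékopa's theorem on marginals (see [11]), the law of $u''$ under $\pi_y$ has a log-concave density with respect to the Gaussian law with mean $y$ and covariance $t^2I$. Hargé's inequality [10] states that every such law satisfies

$$\mathbb E_{\pi_y}\psi(u''-b)\le\mathbb E\psi(t\xi)\qquad\text{for all convex }\psi.\tag{13}$$

Taking $\psi=\exp\langle\theta,\cdot\rangle$ and using Jensen's inequality, we obtain $\langle\theta,\tilde b-b\rangle\le2\ell+t^2|\theta|^2/2$ for all $\theta$. Hence $|\tilde b-b|\le2t\sqrt\ell$. Taking $\psi=|\cdot|^2$ gives $\mathbb E_{\tilde\pi_y}|u''-\tilde b|^2\le e^{2\ell}t^2d$. Moreover, by Markov's inequality the set

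$$\Pi_y=\{u:\ F(u)-F_0\le2(\mathbb E_{\pi_y}F-F_0)\}$$

has $\tilde\pi_y$-measure at least $e^{-2\ell}/2$. Therefore, outside an event of probability at most $J(d+2)e^{2\ell}/J'\le0.05$, every round has the following two properties: $|y_{j+1}-b(y_j)|\le3t\sqrt\ell$, and some point drawn belongs to $\Pi_{y_j}$. Assume that this is so.

Let $\Phi(y)$ be $-T$ times the logarithm of the normalizing integral of $\pi_y$. Jensen's inequality gives

$$\Phi(y_{j+1})-\Phi(y_j)\le\frac T{2t^2}\big(|b(y_j)-y_{j+1}|^2-|b(y_j)-y_j|^2\big).$$

Thus $\Phi$ decreases by at least $3\delta$ in every round with $|b(y_j)-y_j|>4t\sqrt\ell$. On the other hand,

$$\frac\alpha2|u|^2-\frac{\Lambda^2}{2\alpha}\le F(u)-\varphi(0)\le\frac{3\alpha}2|u|^2+\frac{\Lambda^2}{2\alpha}.$$

The integral of $\exp(-\alpha|u|^2/(2T)-|u''-y|^2/(2t^2))$ is largest at $y=0$. At $y=0$, replacing $\alpha$ by $3\alpha$ divides it by at most $3^{n/2}$. Consequently $\Phi(0)-\inf\Phi\le\Lambda^2/\alpha+nT\le Q\delta$. It follows that $|b(y)-y|\le4t\sqrt\ell$ for some $y=y_j$ with $j<J$.

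For this $y$, strong convexity gives, for almost all $u$,

$$F(u)\le F\big(z+(0,u''-b)\big)+\langle\nabla'F(u),u'-z'\rangle+\langle\nabla''F(u),b-z''\rangle-\alpha|b-z''|^2 .$$

Integration by parts shows that $\mathbb E_{\pi_y}\langle\nabla'F,u'-z'\rangle=kT$ and $\mathbb E_{\pi_y}\nabla''F=T(y-b)/t^2$. We integrate the inequality, apply (13) to the first term, and maximize the last two terms over $b-z''$. This yields

$$\mathbb E_{\pi_y}F\le\mathbb EF(z+t(0,\xi))+kT+\frac{4\delta^2}{\alpha t^2\ell}.$$

Some point drawn lies in $\Pi_y$, and selecting by $F_\delta$ loses at most $2\delta$. This proves (12) for exact drawing, with probability at least $0.95$.

c) *Cost of drawing the points.* We use a standard conductance argument; compare [3, 12]. An affine change of variables gives $\pi=\pi_y$ a density proportional to $\exp(-V(x)-|x|^2/2)$, where $V$ is convex and Lipschitz with constant $\sqrt Q$. The measure $\tilde\pi$ has the same form with a function $\tilde V$ such that $|\tilde V-V|\le\ell$.

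Start the walk at a standard Gaussian point. From $x$, propose $x'=x+h\xi$, where $h=1/(2Q)$, and accept the proposal with probability $\frac12\min\{1,\tilde\pi(x')/\tilde\pi(x)\}$. Each step uses one evaluation.

Consider first the walk with $\pi$ in place of $\tilde\pi$. With probability at least $1/4$ we have $\langle x,\xi\rangle\le0$ and $|\xi|^2\le2n$, and then $\pi(x')\ge\pi(x)/e$. So every point is left with probability at least $2c_0$, where $c_0=1/(16e)$.

Let $|x-\bar x|\le c_0h$ and, say, $\pi(x)\ge\pi(\bar x)$. The two proposal laws differ by at most $c_0$ in total variation. Every proposal is accepted from $\bar x$ at least as often as from $x$. Hence the two transition laws differ by at most $1-c_0$.

For a Borel set $S$, let $S_1\subset S$ and $S_2\subset S^c$ consist of the points from which the walk crosses to the other side with probability less than $c_0/2$. Let $S_3$ be the rest of the space. The distance between $S_1$ and $S_2$ is at least $c_0h$. We apply the Brascamp–Lieb inequality $\operatorname{Var}_\pi\psi\le\mathbb E_\pi|\nabla\psi|^2$ [11] to $\psi=\min\{1,\operatorname{dist}(\cdot,S_1)/(c_0h)\}$ and obtain

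$$\pi(S_3)\ge(c_0h)^2\pi(S_1)\pi(S_2).$$

Either $\pi(S_3)\ge\frac12\min\{\pi(S),\pi(S^c)\}$ or $\pi(S_1)\pi(S_2)\ge\frac14\pi(S)\pi(S^c)$. By reversibility, the stationary flow from $S$ to $S^c$ is at least $c_0\pi(S_3)/4$. In both cases it is therefore at least $ch^2\pi(S)\pi(S^c)$.

The flow is the integral of $\frac12\min\{\pi(x),\pi(x')\}$ against the proposal density. For the actual walk it is thus at least $\chi\,\tilde\pi(S)\tilde\pi(S^c)$, where $\chi=ce^{-6\ell}h^2$. By Cheeger's inequality [13], the spectral gap is at least $\chi^2/8$. The spectrum is nonnegative, because the walk stays in place with probability at least $1/2$.

By Gaussian concentration, the squared $L_2(\tilde\pi)$-norm of the initial density is $\mathbb Ee^{\tilde V(\xi)}\,\mathbb Ee^{-\tilde V(\xi)}\le e^{2\ell+Q}$. After $C\chi^{-2}(\ell+Q+\ln(20JJ'))$ steps, the law is within $1/(20JJ')$ of $\tilde\pi$ in total variation. So all $JJ'$ points can be coupled with exact ones, except with probability $0.05$. This proves (12) and the bound on the number of evaluations.

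d) *A Euclidean structure adapted to $K$.* Assume the hypothesis of 1). Put $\tau=\delta^{\beta/(\beta+1)}\ln(1/\delta)$, with $\delta$ small enough that $\delta\le\tau\le1$. Let $Z\subset K$ be a finite $\tau$-net and $X=\operatorname{span}Z$. We may assume that $X\ne\{0\}$.

We construct a Euclidean norm on $X$, an orthogonal decomposition $X=X'\oplus X''$ and a number $m\le C\tau/\delta$ such that

$$|z|\le1\ \ (z\in Z),\qquad\dim X'\le m,\qquad\|u\|\le m|u|\ \ (u\in X'),\qquad(\mathbb E\|\xi''\|^2)^{1/2}\le\tau m.\tag{14}$$

Here $\xi''$ is a standard Gaussian vector of $X''$.

Choose a basis of $X$, and for a matrix $B$ put $\omega(B)=(\mathbb E\|B\xi\|^2)^{1/2}$. This is a norm, and it does not increase when $B$ is multiplied on the right by a Euclidean contraction. It depends only on $\Sigma=BB^{\mathsf T}$, and it does so smoothly for $\Sigma\succ0$. Consider the following variant of John's extremal problem:

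$$\frac2\tau\,\omega(\Sigma^{1/2})+\ln\frac{\det\Gamma}{\det\Sigma}\to\inf,\qquad0\prec\Sigma\preceq\Gamma,\qquad zz^{\mathsf T}\preceq\Gamma\ \ (z\in Z).$$

Both summands are nonnegative, and $\Gamma\succeq cI$ because $Z$ spans $X$. On a sublevel set, therefore, $\Sigma$, $\det\Gamma$ and $\Gamma$ are bounded, and $\det\Sigma$ is bounded away from zero. So the minimum is attained. Change the basis so that the optimal $\Gamma$ is $I$. This defines the Euclidean norm, and $|z|\le1$ on $Z$.

The constraints are strictly feasible linear matrix inequalities. Hence there are multipliers $Y,Y_z\succeq0$ such that

$$Y+\sum_zY_z=I,\qquad\frac2\tau\nabla_\Sigma\,\omega(\Sigma^{1/2})=\Sigma^{-1}-Y,\qquad Y(I-\Sigma)=0,\qquad Y_z(I-zz^{\mathsf T})=0.$$

Thus $Y_z=\lambda_zzz^{\mathsf T}$, where $\lambda_z\ge0$, and $\lambda_z=0$ unless $|z|=1$. Put

$$H=I-Y=\sum_z\lambda_zzz^{\mathsf T},\qquad m=\operatorname{tr}H=\sum_z\lambda_z,\qquad R=\Sigma^{1/2}.$$

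Then $0\preceq H\preceq I$, the matrices $H$ and $R$ commute, and $\Sigma^{-1}-Y=\Sigma^{-1}H$. The gradient of the norm $\omega$ at $R$ is therefore $\tau R^{-1}H$. This gives $\omega(R)=\tau m$ and $\tau\operatorname{tr}(R^{-1}HB)\le\omega(B)$ for all $B$. Replacing $B$ by $BR$, we get

$$\tau\operatorname{tr}(HB)\le\omega(B)\qquad\text{for all }B.\tag{15}$$

Let $X'$ be the range of $I-\Sigma$. On $X'$ we have $H=I$. Hence $\dim X'\le m$, and $\|u\|=\|\sum_z\lambda_z\langle z,u\rangle z\|\le m|u|$ for $u\in X'$. On $X''$ we have $R=I$, so $(\mathbb E\|\xi''\|^2)^{1/2}\le\omega(R)$. This proves (14). It remains to estimate $m$, for which we use two known theorems.

The theorem of Mendelson and Vershynin [14] concerns a class of functions bounded by 1. For any probability measure $\mu$ and $0<\varepsilon<1$, the class can be covered by $(2/\varepsilon)^{C\operatorname{vc}(c\varepsilon)}$ balls of radius $\varepsilon$ in $L_2(\mu)$. Here $\operatorname{vc}(\varepsilon)$ is the largest size of a set shattered by the class with gap $\varepsilon$.

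If the unit ball of $\mathcal B^*$ shatters $n$ points of $K$ with gap $\varepsilon$, then $\sigma_n\ge\varepsilon/2$. So $\operatorname{vc}(\varepsilon)\le(2A/\varepsilon)^{1/\beta}$. For every $n$ and every $\mu$ on $K$, the dual ball is therefore a union of at most $e^n$ sets of $L_2(\mu)$-diameter at most $\varepsilon_n=C(n^{-1}\ln2n)^\beta$.

Pisier's $K$-convexity estimate [15, Chapters 2, 3] concerns an $n$-dimensional normed space $E$ with a Euclidean structure. If a symmetric operator $H_0$ satisfies $\operatorname{tr}(H_0B)\le\omega(B)$ for all $B:E\to E$, then $\mathbb E\|H_0\xi\|_{E^*}\le C\ln2n$.

Let $h_1\ge h_2\ge\dots$ be the eigenvalues of $H$. Fix $n$ with $h_n>0$, and let $E$ be spanned by the first $n$ eigenvectors. Take $\mu(z)=\lambda_z/m$, and identify the functionals on $X$ with vectors. Then

$$\|q\|^2_{L_2(\mu)}=\langle Hq,q\rangle/m\ge(h_n/m)\,|q_E|^2,$$

where $q_E$ is the restriction of $q$ to $E$. By the Hahn–Banach theorem, the unit ball of $E^*$ is covered by $e^n$ Euclidean balls of radius $\varepsilon_n\sqrt{m/h_n}$. Its volume is at most $\big(C\varepsilon_n\sqrt{m/(nh_n)}\big)^n$.

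By (15) and Pisier's estimate, this ball contains the Gaussian vector $\tau H\xi/(2C\ln2n)$ of $E$ with probability at least $1/2$. The density of that vector is at most $\big(C\ln(2n)/(\tau h_n)\big)^n$. Comparing these bounds, we find

$$h_n\le C\big(\tau^{-1}m^{1/2}\,n^{-\beta-1/2}\ln^{\beta+1}2n\big)^{2/3}.\tag{16}$$

Let $m\ge2$. Since $h_n\le1$, we have $m/2\le\sum_{n>m/2}h_n$. The bounds (16) are summable because $\beta>1$, and summing them gives $\tau\le Cm^{-\beta}\ln^{\beta+1}2m$. This implies first that $\ln2m\le C\ln(1/\delta)$, and then that

$$m\le C\delta^{-1/(\beta+1)}\ln(1/\delta)=C\tau/\delta .$$

The same bound is obvious for $m<2$. From now on we round $m$ up to an integer, which preserves (14).

e) *Proof of* (9). The dimension of $X''$ may be very large, so we reduce it at random. Identify $X'$ with $\mathbb R^k$ and put $d=m^2$. Take independent copies $\xi_1,\dots,\xi_d$ of $\xi''$ and define

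$$U(u',u'')=u'+d^{-1/2}\sum_{i=1}^du_i''\xi_i .$$

By (14), $\mathbb E\|U\|\le2m$ and $\mathbb E\|U(0,\xi)\|\le\tau m$.

Let $x_*\in X_{p*}\cap K$, and choose $x'+x''\in Z$ within distance $\tau$ of $x_*$, where $x'\in X'$ and $x''\in X''$. Put $z=(x',z'')$ with $z_i''=d^{-1/2}\langle\xi_i,x''\rangle$. Then $\mathbb E|z|^2\le1$.

If $x''=0$, then $Uz=x'$. Otherwise write $\xi_i=\gamma_iv+\bar\xi_i$, where $v=x''/|x''|$ and $\bar\xi_i\perp v$. Then

$$Uz-x'-x''=|x''|\Big[\Big(\frac1d\sum_i\gamma_i^2-1\Big)v+\frac1d\sum_i\gamma_i\bar\xi_i\Big].$$

The $\gamma_i$ and $\bar\xi_i$ are independent, and both $\|v\|$ and $\mathbb E\|\bar\xi_i\|$ are at most $\tau m$. So the mean norm of this vector is at most $(\sqrt2+1)\tau m/\sqrt d\le3\tau$.

Apply the procedure to $\varphi=G\circ U$ with $\Lambda=40m$, $\alpha=\tau$, $t=1/m$, $\ell=1$, and take $F_0=G_*$. The square bracket in (12) is nonnegative, and its mean over $U$ is at most $\tau+3\tau+\tau+2\tau=7\tau$. With probability at least $0.9$, therefore, the bracket is at most $140\tau$ and $\|U\|\le\Lambda$. The other terms of (12) are at most $C\tau$, since $k\le m\le C\tau/\delta$.

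Hence $G(U\hat u)-G_*\le C\tau$ with probability at least $0.8$, where $C$ depends only on $A$ and $\beta$. For small $\delta$ we have $Q\le\delta^{-5}$. Now (11) gives (9).

f) *Proof of* (10). We use the usual hiding argument [4–6]. Let all the data except $f_1$ be zero, so that (3) holds. Let $f_1=f^\theta$ depend on a random parameter $\theta$ with finitely many values, and let $f^0$ be a fixed function.

Suppose that certain points are called *good* for $\theta$, that $|f^\theta-f^0|\le\delta$ at these points, and that each fixed point is good with probability at least $1-1/(4N+4)$. Let the approximation equal $f^0$ where $|f^\theta-f^0|\le\delta$, and $f^\theta$ elsewhere.

The run of a method on $f^0$ does not depend on $\theta$. With probability at least $3/4$, all its evaluation points and its result are good. In that case it coincides with the run on the approximation of $f^\theta$. So a lower bound for the error at good points is a lower bound for $e(\delta,N)$.

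Let $\sigma_n>0$, and let $z_1,\dots,z_n$ attain the maximum in (6). Give the cube $\{1,1-2l\}^n$ the product measure in which $1-2l$ has probability $1/(2l)$. Its coordinates $c_i$ have mean zero.

For each point $c$ of the cube, the Hahn–Banach theorem provides $q_c\in\mathcal B^*$ with $q_c(z_i)=c_i$ and $\|q_c\|\le2l/\sigma_n$. After subtracting the mean, we have

$$q_c(z_i)=c_i,\qquad\mathbb Eq_c=0,\qquad\|q_c\|\le4l/\sigma_n .$$

Let $\mathbb E_i$ denote averaging over the $i$-th coordinate, and let $\mathcal L=\sum_i(I-\mathbb E_i)$. Put $\bar q=2(I+\mathcal L)^{-1}q$. Since $I+\mathcal L=(n+1)I-\sum_i\mathbb E_i$, the Neumann series shows that $(I+\mathcal L)^{-1}$ is a stochastic matrix which preserves means. Also $\mathcal Lc_i=c_i$. Hence

$$\bar q_c(z_i)=c_i,\qquad\mathcal L\bar q=2q-\bar q,\qquad0\le\bar\psi\le2\psi,\tag{17}$$

where $\psi(x)=\max_cq_c(x)$ and $\bar\psi(x)=\max_c\bar q_c(x)$.

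Let $\theta=(i_1,\dots,i_l)$ consist of independent uniform indices from $\{1,\dots,n\}$. Let $\bar\psi_\theta(x)$ be the maximum of $\bar q_c(x)$ over those $c$ that have a negative coordinate at one of these indices. Put $\eta=\min\{\sigma_n,n\delta\}/(32l)$ and

$$f^\theta=\eta\max\{\bar\psi_\theta,\ 3\psi-4,\ -1\},\qquad f^0=\eta\max\{\bar\psi,\ 3\psi-4\}\ge0 .$$

The function $f^\theta$ is convex and Lipschitz with constant $12l\eta/\sigma_n\le1$. At the point $(z_{i_1}+\dots+z_{i_l})/l\in K$ we have $\psi=1$ and $\bar\psi_\theta\le-1$. So this point minimizes $f^\theta$, with value $-\eta$.

Call $x$ good if $0\le f^0(x)-f^\theta(x)\le32l\eta/n$. This bound is at most $\delta$ and at most $\eta/2$. If $\psi(x)\ge4$, then $f^\theta(x)=f^0(x)$ by (17).

Suppose that $\psi(x)<4$, and let $c$ maximize $\bar q_c(x)$. Let $r_i\ge0$ be the decrease of $\bar q_c(x)$ when $c_i$ is replaced by $1-2l$. By maximality and (17),

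$$\frac1{2l}\sum_ir_i\le(\mathcal L\bar q)_c(x)=2q_c(x)-\bar\psi(x)<8 .$$

So $r_i\le32l/n$ for at least half of the indices. If $\theta$ contains one of them, then $x$ is good. This fails with probability at most $2^{-l}\le1/(4N+4)$. At a good point the error is at least $\eta/2$, which proves (10).

Finally, (9) applies with every $\beta\in(1,\beta_*)$. For $\beta>\beta_*$ there are infinitely many $n$ with $\sigma_n\ge n^{-\beta}$. At the corresponding $\delta=n^{-\beta-1}$, estimate (10) with polynomially bounded $N$ gives $e(\delta,N)\ge c\,\delta^{\beta/(\beta+1)}/\ln(1/\delta)$. This proves 3). ∎

**REMARK 1.** Bounds for the multipliers, which the method of [1] requires, are not needed to reach the exponent in (9). Let $0\in K$. Suppose that the Lipschitz constant, the constant in (3) and the multiple of $K$ containing a solution are finite but unknown. Put $\rho=\ln(1/\delta)$, and apply the method with $M=\rho$ to the functions $\rho^{-2}f_i(\rho x)$ and $\rho^{-2}g_j(\rho x)$. For small $\delta$ this problem belongs to $\mathcal P(K)$, and $W=O(\rho^p)$. The error in the original problem is then $O\big(\delta^{\beta/(\beta+1)}\ln^{p+3}(1/\delta)\big)$ with probability at least $2/3$.

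For a quadratic stabilizer in Hilbert space, the map $U$ is explicit, the errors (4) are allowed, and no logarithmic gap remains. Let $\mathcal B=\ell_2$, with unit vectors $e_j$, and let

$$\Omega(x)=\sum_jx_j^2/a_j^2,\qquad1=a_1\ge a_2\ge\dots>0,\qquad a_j\to0,\qquad K=\{\Omega\le1\}.\tag{18}$$

As in Theorem 2 of [1], we also consider the problems in $\mathcal P(K)$ whose normal solution $x_*$, the minimizer of $\Omega$ on $X_{p*}$, satisfies

$$\Omega(x_*)\le\Omega(x)+M\sum_{j=1}^s g_j^+(x)+M\sum_{i=1}^p(f_i(x)-f_{i*})_+,\qquad x\in\mathcal B.\tag{19}$$

Define $e_\Omega(\delta,N)$ in the same way as $e(\delta,N)$, but for this subclass and for the error $\Omega(\hat x-x_*)^{1/2}$.

**THEOREM 2.** *Assume* (18), *and let the admissible errors be given either by* (4) *or by* (5). *Let $0<\delta\le1/2$, let $n_\delta$ be the number of indices with $a_j\ge\delta$, and let $N\ge(n_\delta/\delta)^{C_0}$. Put $L=\ln N$ and*

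$$E_i=\delta+\inf_{0\le k\le n}\Big\{\frac{k\delta}L+\Big(\frac{\delta^2}L\sum_{j=k+1}^na_j^2\Big)^{1/(5-i)}+a_{n+1}^{\,i}\Big\},\qquad i=1,2,\tag{20}$$

*where the infimum is over both integers $k$ and $n$. Then*

$$cE_1\le e(\delta,N)\le CE_1,\qquad cE_2\le e_\Omega(\delta,N)^2\le CE_2 .\tag{21}$$

*The positive constants $c,C,C_0$ depend only on $p,s,M$.*

**PROOF.** a) *Upper estimates.* Fix $i$ and put $\varepsilon=E_i$. If $\varepsilon\ge1$, the point $\hat x=0$ suffices. Otherwise choose $k$ and $n$ such that each term in the braces of (20) is at most $\varepsilon$. Decreasing $n$, and $k$ if necessary, we may assume that $a_n^i\ge\varepsilon$. Then $1\le n\le n_\delta$.

Put $d=n-k$ and $Uu=\sum_{j\le n}a_ju_je_j$, so that $\Omega(Uu)=|u|^2$. Define

$$\varphi(u)=\max\{G(Uu),\ G_\delta(0)+2|u|-7\}.$$

This function is convex and Lipschitz with constant 2, and

$$G(Uu)\le\varphi(u)\le G(Uu)+3(|u|-2)_+ .$$

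For $|u|\ge8$ it equals the second expression in the maximum, which is known exactly. By (4), $\varphi$ is therefore known everywhere with error at most $65\delta$.

Apply the procedure with this error and with

$$\ell=cL,\qquad t^2=\frac{\delta^2}{9\varepsilon^{3-i}L},\qquad\alpha=\varepsilon\ \ (i=1),\qquad\alpha=\frac1{MW}\ \ (i=2).$$

If $c$ is small and $C_0$ is large, then $\ell\ge1$ and the number of evaluations is at most $N$. Our choice of $k$ and $n$ gives

$$t^2\sum_{k<j\le n}a_j^2\le\varepsilon^2/9,\qquad t^2d\le\varepsilon^{i-1}/9,\qquad t^2\le1/(9L).$$

By Gaussian concentration, the last two inequalities imply $\mathbb E(t|\xi|-1)_+\le e^{-2L}\le\delta$.

Let $x_*$ be the normal solution and $z=(x_{*j}/a_j)_{j\le n}$, so that $|z|\le1$. We obtain

$$\mathbb EF(z+t(0,\xi))\le G(Uz)+\alpha|z|^2+C\varepsilon .\tag{22}$$

The terms of (12) outside the square bracket are also at most $C\varepsilon$.

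For $i=1$ we have $G(Uz)\le G_*+a_{n+1}$. Thus (12) with $F_0=G_*$, together with (11), gives $D(U\hat u)\le C\varepsilon$.

For $i=2$, (19) and (11) show that $x_*$ minimizes $G+\alpha\Omega$. Let $F_0$ be the minimal value, and put $r=x_*-Uz$. Then

$$G(Uz)+\alpha|z|^2-F_0\le\|r\|-\alpha\Omega(r)\le a_{n+1}^2/(4\alpha).$$

By strong convexity, (12) and (22), $\alpha\,\Omega(U\hat u-x_*)\le F(\hat u)-F_0\le C\varepsilon$.

b) *Lower estimates.* We use only errors satisfying (5), and only $f_1$ is nonzero. Now put $\varepsilon=E_i/5<1$.

Suppose first that $\varepsilon<128\delta$. For $i=1$ take the two functions $\delta|x_1\mp1|$, with the common approximation $\delta|x_1|$. For $i=2$ take $\sqrt\delta\,|x_1\mp\sqrt\delta/2|$, which satisfy (19), with the approximation $\sqrt\delta\,|x_1|$. These examples give $e\ge\delta$ and $e_\Omega^2\ge\delta/4$, as required.

Let now $\varepsilon\ge128\delta$. Put $k=\lceil\varepsilon L/\delta\rceil$, and let $n$ be the number of indices with $a_j^i\ge\varepsilon$. Then $n>k$, since otherwise the pair $(n,n)$ would give $E_i\le4\varepsilon$. The pair $(k,n)$ shows that $\sum_{k<j\le n}a_j^2\ge\varepsilon^{5-i}L/\delta^2$. Define

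$$b_j^2=\min\{\varepsilon^{i-1}a_j^2,\ \varepsilon^3/\delta\},\qquad b^2=\sum_{j=2}^nb_j^2 .$$

We have $b_j\ge\varepsilon$ for $j\le n$, and $b^2\ge\varepsilon^4L/\delta^2$. Indeed, if $b_{k+1}^2=\varepsilon^3/\delta$, the terms with $2\le j\le k+1$ give this bound. Otherwise the terms with $j>k$ give it.

Take independent random signs $\theta_j$ and put

$$z=b^{-1}\sum_{j=2}^n\theta_jb_j^2e_j,\qquad v=b^{-1}\sum_{j=2}^n\theta_je_j .$$

Then

$$\langle v,z\rangle=1,\qquad\Omega(z)\le\varepsilon^{i-1},\qquad\|v\|\le\frac1\varepsilon,\qquad|z_j|\le\frac{\varepsilon}{\sqrt L},\qquad|v_j|\le\frac{\delta}{\varepsilon^2\sqrt L}.$$

Write $\bar x=x-x_1e_1$. Call $x$ good if $|\langle z,x\rangle|\le3\varepsilon\|\bar x\|$ and $|\langle v,x\rangle|\le3\delta\varepsilon^{-2}\|\bar x\|$. By Hoeffding's inequality, this fails with probability at most $4N^{-9/2}\le1/(4N+4)$.

The following function adapts to an ellipsoid the example given for a ball in [6]. With $\eta=\varepsilon/64$, put

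$$\psi(x)=\max\{\langle q,\bar x\rangle:\ \|q\|\le1,\ \langle q,z\rangle\le3\varepsilon\},$$

$$f^\theta(x)=\max\{\psi(x)-4\eta,\ -\varepsilon\langle v,x\rangle,\ -\eta\},\qquad f^0(x)=(\|\bar x\|-4\eta)_+ .$$

The function $f^\theta$ is convex and Lipschitz with constant 1. It attains its minimum $-\eta$ at $z/64\in K$.

At a good point, $\psi(x)=\|\bar x\|$. If $\|\bar x\|\ge8\eta$, then $f^\theta(x)=f^0(x)$. Otherwise $|f^\theta(x)-f^0(x)|\le24\delta\eta/\varepsilon\le\delta$. In particular, $f^\theta\ge-\delta\ge-\eta/2$ at good points. The hiding argument gives $e(\delta,N)\ge\eta/2$, which settles the case $i=1$.

For $i=2$, put $\rho=\sqrt\eta/8$, choose one more independent sign $\zeta$, and let

$$\tilde f(x)=\max\Big\{f^\theta(x),\ \ \sqrt\eta\,|x_1-\zeta\rho|-\eta,\ \ 2\sqrt\eta\,|x_1|-\tfrac54\eta\Big\}.$$

This function is again convex and Lipschitz with constant 1. Its second expression never exceeds the larger of $-\eta/2$ and the third expression. At good points, therefore, $\tilde f$ is within $\delta$ of the fixed function $\max\{f^0(x),\,2\sqrt\eta|x_1|-5\eta/4\}$.

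Let $x_*$ minimize $\tilde f+\Omega$. Comparison with the point $z/64+\zeta\rho e_1$ gives

$$\tilde f(x_*)+\Omega(x_*)\le-\eta+\eta/32 .$$

Hence $x_*\in K$ and $|x_{*1}-\zeta\rho|\le\rho/4$. Take $f_1=\max\{\tilde f,\tilde f(x_*)\}$. This function equals $\tilde f$ at good points. The point $x_*$ minimizes both $f_1$ and $f_1+\Omega$, so it is the normal solution and (19) holds.

The run on the fixed function is independent of $\theta$ and $\zeta$, and being good does not depend on $\zeta$. With probability at least $\frac34\cdot\frac12>\frac13$, all points of the run are good and $\zeta\hat x_1\le0$. In that case $\Omega(\hat x-x_*)\ge(3\rho/4)^2\ge c\varepsilon$. ∎

Let $a_j\asymp j^{-\nu}$, where $\nu>0$ and $\nu\ne1/2$. Minimizing in (20) separately over $n\le2k$ and $n>2k$, we find, for $N$ as in Theorem 2,

$$e(\delta,N)\asymp\delta+\delta\,(\delta L^{\nu})^{-1/\min\{2\nu+1,\ \nu+3/2\}},\qquad e_\Omega(\delta,N)^2\asymp\delta+\delta\,(\delta L^{2\nu})^{-1/\min\{4\nu+1,\ 2\nu+2\}}.$$

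The stabilizer $\int_0^1(x^2+\dot x^2)\,dt$ in $L_2(0,1)$ has $\nu=1$. With a sufficiently large polynomial number of evaluations, the optimal errors are of order $\delta^{3/5}\ln^{-2/5}(1/\delta)$ in the criteria and $\delta^{3/8}\ln^{-1/4}(1/\delta)$ in the normal solution. The orders $\delta$ and $\delta^{1/2}$ of the discrepancy method require, by any method, at least $\exp(c\delta^{-1})$ and $\exp(c\delta^{-1/2})$ evaluations respectively.

These formulas also show that the threshold $\beta=1$ in Theorem 1 cannot be lowered. For the ellipsoid (18) we have

$$a_n/\sqrt n\le\sigma_n\le Ca_{\lfloor n/2\rfloor+1}/\sqrt n .$$

For the left inequality, take $z_j=a_ne_j$. For the right one, take a standard Gaussian coefficient vector in the subspace on which the first $\lfloor n/2\rfloor$ coordinates of $\sum c_jz_j$ vanish. It satisfies $\mathbb E\sum|c_j|\ge n/3$ and $\mathbb E\|\sum c_jz_j\|\le\sqrt n\,a_{\lfloor n/2\rfloor+1}$. Thus $\beta_*=\nu+1/2$. For $1/2<\beta_*<1$ the optimal exponent on such an ellipsoid is $1-1/(2\beta_*)$, which is strictly less than $\beta_*/(\beta_*+1)$. The exponent for general sets with $\beta_*\le1$ is not determined here.
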